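\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{Def}{Definition}
\newtheorem{Con}{Condition}
\newtheorem{Mth}{Theorem}
\newtheorem{Rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\def\pa{\mathrm{pa}}
\def\de{\mathrm{de}}
\def\Var{\mathop{\rm Var}}
\def\Cov{\mathop{\rm Cov}}
\def\sinc{\mathop{\rm sinc}\nolimits}
\def\ii{\mathrm{i}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\cK{\mathcal{K}}

\title{Minimax structural transfer of sparse linear non-Gaussian DAGs below the sample size needed to orient one edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Auxiliary domains can suggest a causal structure for a small target study, but the target data must decide which suggestion to believe. We determine the cost of this decision for linear directed acyclic graphs (DAGs) on $p$ nodes with bounded covariance spectrum and edge coefficients bounded away from zero. The noises are sub-Gaussian, and each has a standardized higher cumulant of bounded order and size at least $\nu$. In the worst case, orienting one edge takes order $\nu^{-2}$ observations. Suppose the nodes form given modules of size $m$. In each module an unknown one of a fixed number of auxiliary DAGs positions the nodes correctly, apart from an overall fraction $\eta$, and the others are arbitrary. For $n\geqslant C\log p$ target observations and $s=n\nu^2\leqslant1$, we prove that the minimax fraction of wrong parent sets has order
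\[
1\wedge\Big\{\eta+\frac{\eta}{s\log(2+\eta ms)}+\frac1{ms^2}\Big\}.
\]
A polynomial-time method attains this rate without faithfulness, an informative majority or a detectability gap. In the same model, for large $p$ and $s\leqslant c\log p$, the error of a given graph can be estimated with minimax accuracy $\exp\{-\Theta(\nu\sqrt{n\log p})\}$, up to constant factors.
\end{abstract}

\section{Introduction}

The regulatory network of a rare cell type or tumor subtype must often be reconstructed from few samples, while larger studies of related populations are at hand. The linear non-Gaussian DAG model of \cite{shimizu06} identifies every edge direction, and high-dimensional methods for it are given by \cite{wang20}, \cite{zhao22} and \cite{oh25}. Directions, however, can cost much more than associations. Strong correlations among $p$ variables are found from order $\log p$ observations. When the noise departs from normality by an amount $\nu$, the direction of a single edge can require order $\nu^{-2}$ observations. Directions are therefore what one would most like to borrow.

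Joint estimation methods borrow them by assuming a causal order common to all domains \citep{shimizu12,chen21,chang26}. \cite{ren23} argued from cancer data that related DAGs agree only locally, and that it is unknown which ones agree where. They defined global, layer-level and node-level similarities, and proposed to use the target sample to detect the informative domains. Their guarantees require the target's own dependence signals to exceed its sampling error at every node, and require informative domains to have signals numerically close to those of the target (their Conditions 4 and 5). This leaves open the question on which the strategy rests: {\it can a sample that is too small to orient edges still recognize a good auxiliary DAG?} Imperfect causal advice has been used to save interventions \citep{choo23} and to improve prediction \citep{kostin26}, and exact model fit can be tested \citep{schkoda25}. We know of no minimax result for recovering a DAG from partly correct structural advice in this regime.

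This paper answers the question for well-conditioned DAGs with edges of fixed minimum strength and sub-Gaussian noise, where $\nu$ is measured by cumulants of bounded order and $n\geqslant C\log p$. There are three contributions. First, we construct a score for each proposed parent set whose mean is zero if the set is right, and positive but at most one if it is wrong. Adding scores over given modules yields an oracle inequality with no assumption on the auxiliary DAGs. Second, for a fixed number of auxiliary DAGs and $n\nu^2\leqslant1$, we prove a matching lower bound for all estimators. Exact similarity on modules of size $m$ lowers the threshold $\nu^{-2}$ by the factor $\sqrt m$. Similarity with a fixed fraction of errors lowers it by a factor of order $\log m$. Purely node-level similarity does not lower it. Third, we find the optimal accuracy with which the error of a borrowed graph can be estimated. Consistent estimation is possible once $n\nu^2\log p\to\infty$, although no single edge can be oriented appreciably better than by a coin toss in the worst case when $n\nu^2\to0$.

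Several tools come from other problems. Estimating a proportion of nonzero means by Fourier methods is due to \cite{jin08}. The closest technical precedent is the work of \cite{cv19} on sparsity testing for independent Gaussian means, where a logarithmic gain of the same kind appears. We use the Poisson estimator of an exponential \citep[see][]{beskos06}, and lower bounds by moment matching \citep{lns99,wu19}. The new work is to turn correctness of a parent set into the vanishing of one local polynomial contrast without faithfulness, to handle non-Gaussian scores that are dependent throughout the graph, and to derive the sharp rate for graph recovery.

\section{An example with local similarity}

The following informal example explains the rate. The target consists of $m/2$ independent gene pairs with correlation $1/2$ and noise skewness $\pm\nu$. One auxiliary DAG directs all pairs forward, and another directs them all backward. For one pair, a squared standardized statistic for the wrong direction has its mean shifted by order $s=n\nu^2$. If one auxiliary DAG is exactly right, adding these statistics finds it once $s\sqrt m$ is large.

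Now let the better DAG be wrong on a fraction $\eta$ of the pairs. These pairs may have much stronger skewness, in which case they outweigh all the others and the sum selects the worse DAG. The contribution of each pair must therefore be capped. Truncating a noisy statistic caps its mean at the noise level, which leads to the requirement $s\gg\eta$. An oscillating statistic can have a mean that levels off {\it below} the noise level. Its variance is large, but the variance is averaged over the module. This is the source of the logarithm.

\section{DAG similarity measures}

\subsection{Preliminaries}

\textbf{Notations.} We write $[p]=\{1,\ldots,p\}$ with $p\geqslant2$, and $\|\cdot\|$ for the Euclidean or operator norm. The $j$th coordinate vector is $e_j$, $\Sigma_P$ is a principal submatrix, $\ii=\sqrt{-1}$, and $\sinc y=(\sin y)/y$.

\medskip\noindent\textbf{DAG model.} We observe $n$ independent copies of a centered vector $x$ satisfying
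\[
x_j=\sum_{l\in\pa_j}\beta_{jl}x_l+\sigma_jz_j,\qquad j\in[p].
\]
The $z_j$ are independent with mean zero and variance one. The parents and descendants of $j$ in the target DAG $\cG_0$ are $\pa_j$ and $\de_j$. Let $\Sigma=\Cov(x)$. Fix constants $C_1\geqslant3$, $0<\beta\leqslant1/2$ and an integer $r_0\geqslant3$.

\begin{Con}\label{c1}
The eigenvalues of $\Sigma$ lie in $[1/C_1,C_1]$, $E\exp(z_j^2/C_1)\leqslant2$ for all $j$, and $|\beta_{jl}|\geqslant\beta$ for all $l\in\pa_j$.
\end{Con}

\begin{Con}\label{c2}
For each $j$ there is $r\in\{3,\ldots,r_0\}$ such that the $r$th cumulant satisfies $|\kappa_r(z_j)|\geqslant\nu>0$.
\end{Con}

The noise laws may differ between nodes, and their cumulants may be far larger than $\nu$. Path effects may cancel. Condition \ref{c1} implies $|\pa_j|\leqslant d:=\lceil C_1^2/\beta^2\rceil$. Throughout, $s=n\nu^2$, and $c,C>0$ denote constants depending only on $(C_1,\beta,r_0)$. ``Bounded'' means bounded by such a constant. The loss of a directed graph $\cG$ with parent sets $P_j$ is
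\[
\ell(\cG)=p^{-1}\,|\{j:P_j\neq\pa_j\}|.
\]
For bounded in-degrees, $p\,\ell(\cG)$ is within constant factors of the structural Hamming distance.

\subsection{Module-level similarity}

Each auxiliary domain $k\in[K]$ supplies, for every node $j$, a set $S_j^{(k)}\subseteq[p]\setminus\{j\}$ of possible causes. Examples are the nodes in higher topological layers of the $k$th DAG, or the parents of $j$ in it. These sets may be estimated from any data independent of the target sample, and we condition on them. We also fix in advance a partition of $[p]$ into $J$ modules, such as pathways, with average size $m=p/J$.

\begin{Def}
Domain $k$ is {\rm informative for node $j$} if $\pa_j\subseteq S_j^{(k)}$ and $\de_j\cap S_j^{(k)}=\emptyset$. The {\rm dissimilarity} is
\[
\frac1p\sum_{\text{modules }\mathcal M}\ \min_{k\in[K]}\big|\{j\in\mathcal M: k\text{ is not informative for }j\}\big|.
\]
\end{Def}

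Take $S_j^{(k)}$ to be the higher layers. A global structure-informative DAG in the sense of \cite{ren23} then gives dissimilarity zero with $m=p$, and a layer-level informative DAG is informative for every node of that layer. The case $m=1$ lets every node have its own informative domain. No similarity of coefficients or noise laws is assumed.

\section{Transfer DAG learning}

\subsection{Proposed framework}

The method uses $(C_1,\beta,r_0)$ and one tuning parameter $L>0$.

\begin{enumerate}
\item {\it Screening.} Let $\widehat\Sigma$ be the second-moment matrix of the first $\lfloor n/2\rfloor$ observations. Join $j$ and $l$ in an undirected graph $H$ if $|\widehat\Sigma_{jl}|>\tau_0:=\beta/(2dC_1^2)$. Let $\mathcal B_j$ and $\cV_j$ be the balls in $H$ about $j$ of radii $d$ and $2d$.
\item {\it Pruning.} For each $j$ and $k$, start from $P=S_j^{(k)}\cap\mathcal B_j$. While the regression of $x_j$ on $x_P$ computed from $\widehat\Sigma$ has a coefficient smaller than $\beta/2$ in absolute value, delete one such node and refit. Call the result $P_j^{(k)}$.
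\item {\it Scoring.} From the remaining observations compute the scores $T_{j,P_j^{(k)}}$ in \eqref{score}.
\item {\it Selection.} In each module $\mathcal M$ choose $\widehat k$ to minimize $\sum_{j\in\mathcal M}T_{j,P_j^{(k)}}$. Give each $j\in\mathcal M$ the parents $P_j^{(\widehat k)}$, and call the resulting graph $\widehat\cG$.
\end{enumerate}

We return the empty graph if $H$ has a degree above $4C_1^2/\tau_0^2$, if a regression is singular, or if Step 3 runs out of observations. The cost is $O\{(n+K)p^2\}$ operations. The output may contain directed cycles; replacing it by a nearest DAG at most doubles the loss.

Call $P\subseteq\mathcal B_j\setminus\{j\}$ {\it admissible} if all coefficients in the population regression of $x_j$ on $x_P$ are at least $\beta/4$ in absolute value.

\begin{prop}\label{p1}
Under Condition \ref{c1} and $n\geqslant C\log p$, the following hold with probability at least $1-p^{-2}$. All degrees of $H$ are at most $4C_1^2/\tau_0^2$, and $\pa_j\subseteq\mathcal B_j$ for all $j$. Every $P_j^{(k)}$ is well defined and admissible, and it equals $\pa_j$ whenever $k$ is informative for $j$.
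\end{prop}

In the next subsection we condition on a first half-sample with these properties.

\subsection{Local scores}

For admissible $P$, let $\gamma$ be the population regression vector padded with zeros, and put $w=\det(\Sigma_P)(e_j-\gamma)$. The entries of $w$ are cofactors of $\Sigma_{P\cup\{j\}}$. For vectors supported on $\cV_j$, let $\cK_r(t_1,\ldots,t_r)$ be the joint cumulant of $t_1^\top x,\ldots,t_r^\top x$, and define
\begin{equation}\label{contrast}
\theta_r(t_1,\ldots,t_{r-1})=\cK_r(w,t_1,\ldots,t_{r-1})\,w^\top\Sigma w-\cK_r(w,w,t_1,\ldots,t_{r-2})\,w^\top\Sigma t_{r-1}.
\end{equation}
Let the vector $\theta_{j,P}$ list the values of \eqref{contrast} at the coordinate vectors of $\cV_j$, for $3\leqslant r\leqslant r_0$.

\begin{prop}\label{p2}
Under Conditions \ref{c1} and \ref{c2}, $\theta_{j,\pa_j}=0$, and $\|\theta_{j,P}\|\geqslant c\nu$ for every other admissible $P$.
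\end{prop}

The contrast looks beyond the regressors. Independence of the residual from $x_P$ would not suffice, since it holds trivially for $P=\emptyset$.

Each coordinate of $\theta_{j,P}$ is a polynomial, of degree at most a constant $q$, in mixed moments of $x_{\cV_j}$. In each monomial, estimate the different factors from different observations. This gives a polynomial $Y_{j,P}$ in $q$ observations with $EY_{j,P}=\theta_{j,P}$ exactly. Its dimension, degree and coefficients are bounded. Hence there is a constant $C_2$ with $E(\omega^\top Y_{j,P})^2\leqslant C_2$ whenever $\|\omega\|_\infty\leqslant2$.

Split the second half-sample into as many batches of size $q$ as possible, say $2\lambda$. They give independent copies $Y_{j,P,i}$. Independently for each $j$, draw $Q_j\sim\mathrm{Poisson}(\lambda)$ and a vector $\omega_j$ with independent coordinates, each a sum of two independent uniform variables on $[-1,1]$. With $\tau=\{L/(C_2\lambda)\}^{1/2}$, set
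\begin{equation}\label{score}
T_{j,P}=1-\mathrm{Re}\prod_{i=1}^{Q_j}\big(1+\ii\tau\,\omega_j^\top Y_{j,P,i}\big).
\end{equation}
The probability that some $Q_j$ exceeds $2\lambda$ is at most $p(e/4)^\lambda\leqslant p^{-2}$. We analyze \eqref{score} as if the supply of batches were unlimited, and add this probability to the risk.

\begin{prop}\label{p3}
Assume Conditions \ref{c1} and \ref{c2}, and let $\rho=1+C/(sL)$. Then $ET_{j,\pa_j}=0$, and $1/\rho\leqslant ET_{j,P}\leqslant1$ for every other admissible $P$. For any set $\mathcal D$ of nodes and any admissible sets $P_j$,
\[
\Var\Big(\sum_{j\in\mathcal D}T_{j,P_j}\Big)\leqslant Ce^{2L}|\mathcal D|.
\]
\end{prop}

\subsection{Theoretical properties}

All proofs are in the Appendix.

\begin{Mth}[\bf Oracle inequality]\label{t1}
Suppose Conditions \ref{c1} and \ref{c2} hold, $n\geqslant C\log p$, and the dissimilarity is at most $\eta$. For every $K\geqslant1$ and $L>0$,
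\[
\big\{E\,\ell(\widehat\cG)\big\}^{1/2}\leqslant(\rho\eta)^{1/2}+C\rho\,e^{L}\Big(\frac Km\Big)^{1/2},\qquad \rho=1+\frac{C}{n\nu^2L}.
\]
\end{Mth}

The choice $L=\frac14\log m$ needs neither $\eta$ nor $\nu$. For fixed $K$ and $\eta>0$, it gives risk at most $\{1+o(1)\}\eta$ when $m\to\infty$ and $n\nu^2\log m\to\infty$. This is the guarantee one would have if the best domain of every module were revealed.

Now let all modules have size $m$. Let $\cR$ be the minimax value of $E\,\ell$ over all targets satisfying Conditions \ref{c1} and \ref{c2} and all auxiliary sets with dissimilarity at most $\eta\in[0,1]$. Estimators may be randomized, may know $\eta$ and $\nu$, and may output any graph.

\begin{Mth}[\bf Minimax rate]\label{t2}
Let $K\geqslant2$, $n\geqslant C\log p$ and $s=n\nu^2\leqslant1$. Then $c\Psi\leqslant\cR\leqslant CK\Psi$, where
\[
\Psi=1\wedge\Big\{\eta+\frac{\eta}{s\log(2+\eta ms)}+\frac1{ms^2}\Big\}.
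\]
The upper bound is attained by $\widehat\cG$ with $L=\frac14\log(2+\eta ms)$.
\end{Mth}

The first term is the error inherited from the best domains. The third is the cost of choosing among domains when one is exactly right. The second is the price of local similarity: a few misplaced nodes with strong signals can imitate many misplaced nodes with weak signals.

\begin{Rem}
The lower bound uses two auxiliary DAGs. It remains valid if their distributions are known and have exactly the covariance matrix of the target, so parametric similarity does not remove it. In the construction for $m=1$, every node also has a node-level informative DAG in the sense of \cite{ren23}.
\end{Rem}

The scores also show whether a borrowed graph is good at all, which is what is needed to recognize negative transfer.

\begin{Mth}[\bf Evaluating a borrowed graph]\label{t3}
Let $p\geqslant C$, $n\geqslant C\log p$ and $n\nu^2\leqslant c\log p$. Then
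\[
c\exp\big(-C\nu\sqrt{n\log p}\big)\leqslant\inf_{\widehat\ell}\ \sup E\big|\widehat\ell-\ell(\cG)\big|\leqslant C\exp\big(-c\nu\sqrt{n\log p}\big).
\]
The supremum is over DAGs $\cG$ and targets satisfying Conditions \ref{c1} and \ref{c2}. The estimator may use $\cG$, $\nu$ and the target sample.
\end{Mth}

\subsection{Theoretical comparisons}

Table \ref{tab} lists consequences of Theorem \ref{t2}.

\begin{table}[h]
\centering
\caption{When the minimax risk tends to zero, for fixed $K\geqslant2$ and $C\log p\leqslant n\leqslant\nu^{-2}$.}\label{tab}
\medskip
\begin{tabular}{ll}
\hline
Auxiliary information & Necessary and sufficient sample size\\
\hline
none, or bounded $m$ & impossible in this range\\
$m\to\infty$, $\eta=m^{-a}$ with $0<a<1/2$ & $n\gg\nu^{-2}\eta/\log m$\\
$m\to\infty$, $\eta=0$ & $n\gg\nu^{-2}/\sqrt m$\\
\hline
\end{tabular}
\end{table}

\cite{ren23} aim at exact recovery and allow growing degrees, so their theorems and ours do not contain each other. The sample sizes can be compared on the pairs of Section \ref{pairs} with skewness $\nu$. There the joint density of a residual and its regressor differs from the product of its marginals by $O(\nu)$ times a Gaussian density. Squared distance covariances are thus $O(\nu^2)$, and their Condition 5 requires $n\geqslant c\nu^{-4}\log p$. With one globally informative DAG among a fixed number, Theorem \ref{t1} recovers all but a vanishing fraction of the parent sets once $n\gg\log p+\nu^{-2}/\sqrt p$.

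\section{Discussion}

Under Conditions \ref{c1} and \ref{c2}, recognizing an informative auxiliary DAG can be polynomially cheaper than orienting an edge. The saving comes from many nodes sharing one informative domain, and Theorem \ref{t2} measures how errors in that domain erode it.

The results have limits. The constants depend on $(C_1,\beta,r_0)$ and are not optimized, and growing degrees and vanishing edge strengths are not covered. The rate is shown to be sharp only for fixed $K$ and $n\nu^2\leqslant1$. The modules must be chosen in advance, although a module that straddles the boundary of a similar region adds only its own size, divided by $p$, to $\eta$. Optimal adaptation to unknown modules and the optimal dependence on $K$ remain open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p1}}

In any population regression of $x_j$ on other coordinates, with coefficient vector $\gamma$, the residual variance lies between $(1+\|\gamma\|^2)/C_1$ and $C_1$. Hence $\|e_j-\gamma\|\leqslant C_1$, $\sigma_j^2\in[1/C_1,C_1]$ and $|\pa_j|\leqslant d$. Also $x=Az$ with $\|A\|^2\leqslant C_1$, so the $x_j$ have bounded sub-Gaussian norms. By Bernstein's inequality, for any constant $0<\delta\leqslant\tau_0/2$ and $C$ large enough, all entries of $\widehat\Sigma-\Sigma$ are at most $\delta$ in absolute value with probability at least $1-p^{-2}$. We work on this event.

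Edges of $H$ have $|\Sigma_{jl}|>\tau_0/2$, and the rows of $\Sigma$ have norm at most $C_1$. This gives the degree bound. Thus $|\cV_j|\leqslant D$ for a constant $D$, and by symmetry each node lies in at most $D$ of the sets $\cV_j$.

We claim that $H$ restricted to $F=\{j\}\cup\pa_j$ is connected, which gives $\pa_j\subseteq\mathcal B_j$. Otherwise let $U$ be a component not containing $j$, and let $U'=F\setminus U$. The vector $v=e_j-\sum_l\beta_{jl}e_l$ satisfies $\Sigma_{UU}v_U=-\Sigma_{UU'}v_{U'}$. The entries of $\Sigma_{UU'}$ are at most $3\tau_0/2$ in absolute value, and $|U|,|U'|\leqslant d$. Therefore
\[
\beta/C_1\leqslant\|\Sigma_{UU}v_U\|\leqslant\tfrac32\tau_0dC_1=3\beta/(4C_1),
\]
a contradiction.

Choose $\delta$ so small that all empirical regressions on at most $D$ variables exist and have coefficients within $\beta/4$ of their population values. Pruning then ends at an admissible set. If $P$ contains $\pa_j$ and no descendant of $j$, the population coefficients are $\beta_{jl}$ on $\pa_j$ and zero elsewhere. Starting from such a set, pruning deletes every non-parent and no parent. \qed

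\subsection{Proof of Proposition \ref{p2}}

The contrast is cubic in $w$, and $\det\Sigma_P\geqslant C_1^{-D}$. We may therefore take $w=e_j-\gamma$.

If $P=\pa_j$, then $w^\top x=\sigma_jz_j$. Both terms of \eqref{contrast} equal $\sigma_j^3\kappa_r(z_j)\prod_{i=1}^{r-1}\Cov(t_i^\top x,z_j)$, so the contrast vanishes.

Let $P\neq\pa_j$, and let $l$ be the last node of $P\cup\{j\}$ in a causal order of $\cG_0$. The other variables of this set are independent of $z_l$. So $w^\top x=uz_l+\xi$, where $\xi$ is independent of $z_l$ and $u=w_l\sigma_l$. Admissibility gives $|u|\geqslant c$. We show that $\Var\xi\geqslant c$.

If $l=j$, then $\xi=\sum_a(\beta_{ja}-\gamma_a)x_a$. One of these coefficients is at least $\beta/4$ in absolute value, because $P\neq\pa_j$. Hence $\Var\xi\geqslant\beta^2/(16C_1)$. If $l\in P$, then $\Cov(w^\top x,x_l)=0$. Hence $\Cov(\xi,x_l)=-u\sigma_l$ and $\Var\xi\geqslant u^2\sigma_l^2/C_1$.

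Let $t$ be the vector with $t^\top x=z_l$. It is supported on $\{l\}\cup\pa_l\subseteq\cV_j$, and $\|t\|^2\leqslant C_1$. For $r\geqslant3$,
\[
\theta_r(t,\ldots,t)=u\kappa_r(z_l)(u^2+\Var\xi)-u^2\kappa_r(z_l)\,u=\kappa_r(z_l)\,u\Var\xi .
\]
Since $|\theta_r(t,\ldots,t)|\leqslant\|\theta_{j,P}\|\,\|t\|^{r-1}$, Condition \ref{c2} completes the proof. \qed

\subsection{Proof of Proposition \ref{p3}}

\begin{lem}\label{l1}
Let $f_j$ be real polynomials of bounded degree and bounded coefficients in the coordinates $\cV_j$ of one batch. Then $\Var(\sum_jc_jf_j)\leqslant C\sum_jc_j^2$ for all real $c_j$.
\end{lem}

\begin{proof}
Stack the batch into one vector $x=Az$. Here $\|A\|^2\leqslant C_1$, and $z$ has independent coordinates with bounded cumulants of each fixed order. By splitting the sum into boundedly many parts, we may assume $f_j=\prod_{h=1}^rx_{a_h(j)}$, where each map $j\mapsto a_h(j)$ is at most $D$-to-one. The matrices $A_h=(A_{a_h(j),l})_{j,l}$ then have norm at most $(DC_1)^{1/2}$.

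By the moment--cumulant formula, $\Cov(f_j,f_{j'})$ is a sum of products of joint cumulants. The sum runs over the partitions of the $2r$ factors in which some block meets both monomials. Consider one partition, and view each cumulant as a matrix indexed by $(j,j')$.

A block that meets both monomials gives a matrix $U\Lambda V^\top$. Here $\Lambda$ is a diagonal matrix of noise cumulants, and $U,V$ are entrywise products of some of the $A_h$. Schur's inequality $\|U\circ V\|\leqslant\|U\|\|V\|$ shows that this matrix has bounded norm, and so does the entrywise product over all such blocks. The remaining blocks multiply rows or columns by bounded numbers. There are boundedly many partitions, so the covariance matrix of $(f_j)$ has bounded norm.
\end{proof}

Put $f_{ji}=\omega_j^\top Y_{j,P,i}$, $\Pi_j=\prod_{i\leqslant Q_j}(1+\ii\tau f_{ji})$ and $v_j=E(f_{j1}^2\mid\omega_j)\leqslant C_2$. The Poisson generating function gives
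\[
E(\Pi_j\mid\omega_j)=\exp(\ii\lambda\tau\,\omega_j^\top\theta_{j,P}),\qquad E(|\Pi_j|^2\mid\omega_j)=\exp(\lambda\tau^2v_j)\leqslant e^L .
\]
Thus $ET_{j,P}=1-\prod_a\sinc^2\{\lambda\tau(\theta_{j,P})_a\}$. We have $\sinc^2y\leqslant(1+y^2/3)^{-1}$. For $y^2\geqslant3/2$ this follows from $\sinc^2y\leqslant y^{-2}$, and otherwise from $0<\sinc y\leqslant e^{-y^2/6}$. Consequently
\begin{equation}\label{sinc}
0\leqslant\prod_a\sinc^2y_a\leqslant(1+\|y\|^2/3)^{-1}.
\end{equation}
Since $\lambda^2\tau^2\geqslant cnL$, Proposition \ref{p2} yields the claims about the mean.

For the variance, condition on $\mathcal F=\sigma\{(Q_j,\omega_j):j\in[p]\}$. The conditional means of the scores are independent across $j$, and each has variance at most $e^L$. Given $\mathcal F$ and all batches except the $i$th, the sum of the scores is a constant plus $\sum_{j\in\mathcal D}c_{ji}f_{ji}$, where
\[
|c_{ji}|\leqslant\tau\,1\{i\leqslant Q_j\}\prod_{i'\leqslant Q_j,\ i'\neq i}|1+\ii\tau f_{ji'}| .
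\]
By the Efron--Stein inequality and Lemma \ref{l1}, the expected conditional variance is at most
\[
C\sum_{j\in\mathcal D}\sum_iEc_{ji}^2\leqslant C\tau^2\sum_{j\in\mathcal D}E\{Q_j(1+\tau^2v_j)^{Q_j-1}\}\leqslant C\tau^2\lambda e^L|\mathcal D|\leqslant CLe^L|\mathcal D| .
\]
Adding the two contributions proves the variance bound. \qed

\subsection{Upper bounds}

{\it Proof of Theorem \ref{t1}.} Condition on a first half-sample as in Proposition \ref{p1}, and fix a module. Let $\ell_k$ count its nodes with $P_j^{(k)}\neq\pa_j$, and let $k^*$ minimize $\ell_k$. Let $U_k$ be the total score of domain $k$ in the module. Proposition \ref{p3} gives $\ell_k/\rho\leqslant EU_k\leqslant\ell_k$.

Nodes at which $k$ and $k^*$ propose the same set cancel in $U_k-U_{k^*}$, and at most $2\ell_k$ nodes remain. Hence the centered difference $Z_k=U_k-U_{k^*}-E(U_k-U_{k^*})$ has variance at most $Ce^{2L}\ell_k$. Put $\zeta^2=\sum_{k:\ell_k>0}Z_k^2/\ell_k$, so that $E\zeta^2\leqslant CKe^{2L}$. From $U_{\widehat k}\leqslant U_{k^*}$ we obtain
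\[
\ell_{\widehat k}/\rho\leqslant\ell_{k^*}+\zeta\,\ell_{\widehat k}^{1/2},\qquad\text{and so}\qquad\ell_{\widehat k}^{1/2}\leqslant(\rho\ell_{k^*})^{1/2}+\rho\zeta .
\]
By Proposition \ref{p1}, the numbers $\ell_{k^*}$ add up over the modules to at most $\eta p$. Minkowski's inequality gives
\[
\Big(E\sum_{\mathcal M}\ell_{\widehat k}\Big)^{1/2}\leqslant(\rho\eta p)^{1/2}+C\rho e^L(JK)^{1/2}.
\]
Divide by $p^{1/2}$. The two failure events add at most $2p^{-2}$ to the risk, which the last term absorbs. \qed

\medskip\noindent{\it Upper bound in Theorem \ref{t2}.} Put $y=\eta ms$. Theorem \ref{t1} bounds the risk by $2\rho\eta+CK\rho^2(2+y)^{1/2}/m$. Here $\rho=1+C/\{s\log(2+y)\}\leqslant C/s$. If $y\leqslant1$, the second term is at most $CK/(ms^2)$. If $y>1$, it is at most $CK\rho y^{1/2}/(ms)\leqslant CK\rho\eta$. The risk is also at most one. \qed

\medskip\noindent{\it Upper bound in Theorem \ref{t3}.} Apply Steps 1 and 2 to the parent sets $P_j$ of $\cG$. If they change $P_j$, then $P_j\neq\pa_j$ on the event of Proposition \ref{p1}, and we give node $j$ the score one. Otherwise we use \eqref{score} with $L=\frac14\log p$, replacing $\omega_j$ by an average of $h$ independent copies. Let $\widehat\ell$ be the average score, clipped to $[0,1]$.

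The variance bound is unchanged, so the average has standard deviation at most $Cp^{-1/4}$. Correct nodes have mean score zero. For a wrong admissible set, $\lambda\tau\|\theta_{j,P_j}\|\geqslant y:=c\nu\sqrt{n\log p}$. By \eqref{sinc}, its mean score is within $\{1+y^2/(3h^2)\}^{-h}$ of one. With $h=\max(1,\lfloor y\rfloor)$ this is at most $(3/4)^{\lfloor y\rfloor}$. The error is therefore at most $Ce^{-cy}+Cp^{-1/4}$. The second term is absorbed because $y\leqslant C\log p$. \qed

\subsection{Two-node blocks}\label{pairs}

Choose a linear combination $g$ of $\sin z$ and $\sin2z$ such that $E\{Zg(Z)\}=0$ and $E\{Z^3g(Z)\}=1$ for standard normal $Z$. This is possible because $E(Z^3\sin tZ)=(3-t^2)E(Z\sin tZ)$. Put
\[
M=\|g\|_\infty,\qquad b=Eg(Z)^2,\qquad a=\min\{1/(4M^2),\,1/(e^2b)\}.
\]
Let $\phi$ be the normal density. For $\kappa^2\leqslant a$, the density $\phi(1+\kappa g)$ has mean zero, variance one and third cumulant $\kappa$. It gives even functions their Gaussian expectations.

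A {\it block of orientation $+$} is a pair $x_1=z_1$, $x_2=x_1/2+\sqrt3z_2/2$, where $z_1,z_2$ have this density. Orientation $-$ exchanges the two nodes. A target made of independent blocks and isolated nodes, all with $\nu^2\leqslant\kappa^2\leqslant a$, satisfies Conditions \ref{c1} and \ref{c2}. We give isolated nodes $\kappa=\nu$. In both theorems, the assumptions on $n$ ensure $\nu^2\leqslant a$.

The two orientations have the same covariance matrix. Let $\Phi$ be the law of $n$ independent Gaussian pairs with this covariance. Let $f_{\pm,\kappa}$ be the density, relative to $\Phi$, of $n$ observations of a block. Then
\[
\int f_{+,\kappa}f_{+,\kappa'}\,d\Phi=\int f_{-,\kappa}f_{-,\kappa'}\,d\Phi=(1+b\kappa\kappa')^{2n}.
\]

Let $\mu$ be a finitely supported signed measure on $[\nu^2,a]$ such that $|\mu|$ is a probability measure. The prior $\pi_+$ draws $y$ from $|\mu|$, sets $\kappa=\pm\sqrt y$ with a fair sign, and orients the block by the sign of $\mu(\{y\})$. The prior $\pi_-$ uses the opposite orientation. Let $q_\pm$ be the resulting densities of the data relative to $\Phi$, and put $\mu_k=\int y^kd\mu$.

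\begin{lem}\label{l2}
We have
\[
\int(q_+-q_-)^2d\Phi\leqslant4\sum_{k\geqslant1}\frac{(2nb)^{2k}}{(2k)!}\,\mu_k^2 .
\]
If $s\leqslant1$ and $|\mu|(\{\nu^2\})\geqslant1/2$, then also $q_\pm\geqslant c$ everywhere.
\end{lem}

\begin{proof}
Let $\bar f_{\pm,y}$ be the average of $f_{\pm,\sqrt y}$ and $f_{\pm,-\sqrt y}$, and put $F_\pm=\int(\bar f_{\pm,y}-1)\,d\mu(y)$. Then $q_+-q_-=F_+-F_-$, and the inner products above give $\int F_\pm^2d\Phi=\sum_{k\geqslant1}\binom{2n}{2k}b^{2k}\mu_k^2$. This proves the first claim. The second follows from the arithmetic--geometric mean inequality, which gives $\bar f_{\pm,\nu^2}\geqslant(1-\nu^2M^2)^n\geqslant\exp(-2sM^2)$.
\end{proof}

Since $(2k)!\geqslant(2k/e)^{2k}$, the choice of $a$ gives, for integers $N\geqslant1$,
\begin{equation}\label{tail}
\sum_{k>N}\frac{(2abN)^{2k}}{(2k)!}\leqslant\sum_{k>N}e^{-2k}\leqslant e^{-2N}.
\end{equation}

\begin{lem}\label{l3}
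Let $s\leqslant1$, and let $N$ be an integer with $0\leqslant N\leqslant n$ and $sN\leqslant a/4$. There are priors $\pi_\pm$ under which the orientation is $\pm$ with probability at least $1-4sN/a$, and for which $\chi^2(q_+,q_-)\leqslant Cs^2e^{-2N}$.
\end{lem}

\begin{proof}
For $N=0$, take $\mu=\delta_{\nu^2}$ in Lemma \ref{l2}. For $N\geqslant1$, let $y_i=ai^2/(nN)$ for $i\in[N]$, so that $\nu^2<y_1$ and $y_N=aN/n\leqslant a$. The Lagrange basis polynomials $\varphi_i$ of these points satisfy
\[
|\varphi_i(\nu^2)|\leqslant|\varphi_i(0)|=\prod_{k\neq i}\frac{k^2}{|k^2-i^2|}=\frac{2(N!)^2}{(N-i)!\,(N+i)!}\leqslant2 .
\]
Put $c_i=\nu^2\varphi_i(\nu^2)/y_i$. Then $\sum_i|c_i|\leqslant4sN/a\leqslant1$. Let
\[
\mu=\Big(\delta_{\nu^2}-\sum_ic_i\delta_{y_i}\Big)\Big/\Big(1+\sum_i|c_i|\Big).
\]
Its negative part has mass at most $4sN/a$, and its atom at $\nu^2$ has mass at least $1/2$. Interpolating $y^{k-1}$ shows that $\mu_k=0$ for $1\leqslant k\leqslant N$. For $k>N$,
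\[
|\mu_k|\leqslant(1+2N)\nu^2y_N^{k-1}\leqslant3(s/a)(aN/n)^k .
\]
Lemma \ref{l2} and \eqref{tail} complete the proof.
\end{proof}

The case $N=0$ shows that every rule for orienting one block errs with probability at least $1/2-Cs$ in the worst case.

\subsection{Lower bound in Theorem \ref{t2}}

One auxiliary DAG gives all blocks orientation $+$, and all others give them orientation $-$. Whether the sets $S_j^{(k)}$ are parents or higher layers, a domain is informative for every node outside the blocks that it orients wrongly. We use the Bretagnolle--Huber inequality: for laws $P_\pm$ and a statistic $F\in[0,1]$,
\[
E_+(1-F)+E_-F\geqslant\tfrac12\exp\{-\mathrm{KL}(P_+,P_-)\}.
\]

{\it Step 1: independent orientations.} Take $B$ blocks with independent fair orientations and $\kappa=\pm\nu$. By Lemma \ref{l3} with $N=0$, any estimator errs in each block with probability at least $c$. Its Bayes risk is thus at least $cB/p$. If $m=1$, the dissimilarity is zero, and $B=\lfloor p/2\rfloor$ proves the theorem. Assume $m\geqslant2$ from now on. With $B=\lfloor\eta p/2\rfloor$ the dissimilarity is at most $\eta$. Hence $\cR\geqslant c\eta$ whenever $\eta p\geqslant2$.

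{\it Step 2: one unknown sign per module.} We show that there is a constant $0<a_0\leqslant\min(1,a/4)$ such that $\cR\geqslant c\Delta/m$ for all integers $\Delta,N$ satisfying
\begin{equation}\label{cons}
1\leqslant\Delta\leqslant m/2,\quad0\leqslant N\leqslant n,\quad sN\leqslant a_0,\quad\Delta s^2\leqslant e^{2N},\quad\Delta sN\leqslant a_0\eta m .
\end{equation}
Place $\Delta$ blocks in each module. Independently for each module, draw a fair sign, and then draw its blocks independently from the corresponding prior of Lemma \ref{l3}. Write $\varepsilon=4sN/a$. The two laws of the data in one module have Kullback--Leibler divergence at most $C\Delta s^2e^{-2N}\leqslant C$. The other modules are independent of it.

In one module, let $F$ be the fraction of blocks whose second node has the first as its parent, and let $\widehat F$ be the same fraction for the estimate. At least $\Delta|\widehat F-F|$ block nodes have a wrong parent set. Moreover
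\[
E|\widehat F-F|\geqslant\tfrac12\{E_+(1-\widehat F)+E_-\widehat F\}-\varepsilon\geqslant c_1-\varepsilon,
\]
where $c_1>0$ does not depend on $a_0$. The loss restricted to block nodes therefore has Bayes risk at least $(c_1-\varepsilon)\Delta/m$, and it never exceeds $2\Delta/m$.

The dissimilarity has prior mean at most $2\Delta\varepsilon/m\leqslant8a_0\eta/a$. By Markov's inequality it exceeds $\eta$ with probability at most $8a_0/a$; if $\eta=0$ it vanishes almost surely. Discarding those targets gives
\[
\cR\geqslant\frac\Delta m\Big(c_1-\frac{4a_0}a-\frac{16a_0}a\Big),
\]
which proves the claim for small $a_0$.

{\it Step 3: choice of parameters.} Taking $N=0$ and $\Delta=\lfloor\min(m/2,s^{-2})\rfloor$ gives
\[
\cR\geqslant c\min\{1,1/(ms^2)\}\geqslant c/m .
\]
Together with Step 1, this gives $\cR\geqslant c\eta$ for every $\eta$.

Finally let $N=\lceil\log(2+\eta ms)\rceil$, which is at most $3\log(2+\eta ms)\leqslant n$. It remains to show $\cR\geqslant c\min\{1,\eta/(sN)\}$. If $sN>a_0$, this follows from $\cR\geqslant c\eta$. If $a_0\eta m/(sN)<1$, it follows from $\cR\geqslant c/m$. Otherwise take $\Delta=\lfloor\min\{m/2,a_0\eta m/(sN)\}\rfloor$. Then $\Delta s^2\leqslant\eta ms\leqslant e^{2N}$, so \eqref{cons} holds and Step 2 applies. \qed

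\subsection{Lower bound in Theorem \ref{t3}}

Let $N=\lceil2\log p\rceil\leqslant n$, $\bar y=aN/n$ and $u=\nu/\sqrt{\bar y}$. The assumption $s\leqslant c\log p$ gives $u\leqslant1/2$. Let $y_0,\ldots,y_N$ be the extremal points of the degree-$N$ Chebyshev polynomial rescaled to $[\nu^2,\bar y]$, with Lagrange basis $\varphi_i$. The numbers $\varphi_i(0)$ alternate in sign. Hence $V=\sum_i|\varphi_i(0)|$ is the absolute value of this polynomial at zero, and
\[
V\leqslant\Big(\frac{1+u}{1-u}\Big)^N\leqslant e^{3uN}\leqslant\exp\big(C\nu\sqrt{n\log p}\big)\leqslant p^{1/4},
\]
where the last step uses $s\leqslant c\log p$ with $c$ small.

Take $\mu=V^{-1}\sum_i\varphi_i(0)\delta_{y_i}$. Then $\mu_0=1/V$, $\mu_k=0$ for $1\leqslant k\leqslant N$, and $|\mu_k|\leqslant\bar y^k$. Draw $\lfloor p/2\rfloor$ blocks independently, either all from $\pi_+$ or all from $\pi_-$. By Lemma \ref{l2} and \eqref{tail}, the two laws of the data are within total variation distance $pe^{-N}\leqslant1/2$.

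Let $\cG$ give all blocks orientation $+$. Under $\pi_\pm$, a block has orientation $-$ with probability $(1\mp1/V)/2$. The two prior means of $\ell(\cG)$ therefore differ by at least $1/(2V)$, and its prior standard deviations are at most $p^{-1/2}$. Averaged over the two priors, the expected distance of any estimator from the relevant prior mean is at least $1/(8V)$. Its worst-case error is thus at least $1/(8V)-p^{-1/2}$, which is at least $c/V$ for $p\geqslant C$. \qed

\end{document}
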